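\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\case}[1]{\medskip\noindent\textbf{#1}\ }

\title{Using elementary elimination in solving partially prescribed\\
matrix inverse completion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of completing two $3\times3$ block matrices to a pair of
inverses, given eleven invertible blocks out of eighteen. Kronewitter proved
that such a problem can be decoupled unless it is strongly undetermined or has
one exceptional form, for which he obtained a triangular system. His proof
computes partial noncommutative Gr\"obner bases in about 1,500 cases.

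We give a proof by hand, made of three elimination rules and five short cases.
It also decouples the exceptional form, and it gives full compatibility
nondegeneracy where the computation gave an approximation.

We then give a direct proof of Kronewitter's explicit solution of one
particular problem in this class.
\end{abstract}

\tableofcontents

\section{The problem}

Two square block matrices $A$ and $B$ are given, with some blocks missing. As in
\cite{BLJW,K}, the task is to supply the missing blocks in such a way that
\begin{equation}\label{inv}
AB=I\quad\text{and}\quad BA=I.
\end{equation}

\subsection{A sample problem}

Let $k_1,\dots,k_{11}$ be given invertible matrices, and look for
$u_1,\dots,u_7$ such that
\begin{equation}\label{sample}
A=\begin{pmatrix}k_1&k_2&k_3\\k_4&k_5&k_6\\u_1&u_2&u_3\end{pmatrix}
\quad\text{and}\quad
B=\begin{pmatrix}k_7&k_8&u_4\\k_9&u_5&k_{10}\\k_{11}&u_6&u_7\end{pmatrix}
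\end{equation}
satisfy (\ref{inv}). This is the exceptional problem of \cite{K}. We decouple it
in Section~\ref{sec:answer}.

\subsection{The general problem with seven unknown blocks}

A \textbf{configuration} is a choice of seven of the eighteen blocks as
\textbf{unknowns} $u_1,\dots,u_7$. The other blocks are the \textbf{knowns}
$k_1,\dots,k_{11}$, and they are assumed invertible. There are
$\binom{18}{7}=31{,}824$ configurations.

We treat the blocks as noncommuting variables over an arbitrary field
$\mathbb F$. Let $R$ be the free $\mathbb F$-algebra on the letters
$k_i,k_i^{-1}$, and let $P$ be the free algebra on these letters and the
unknowns. The \textbf{ideal of the problem} is the two-sided ideal $\I$ of $P$
generated by the eighteen entries of $AB-I$ and $BA-I$, together with the
inverse relations $k_ik_i^{-1}-1$ and $k_i^{-1}k_i-1$.

\section{The solution}

To solve the problem symbolically is to find generators of $\I$ of a convenient
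shape. The three definitions in this section are those of \cite{K}. Throughout,
$G$ is a finite generating set of $\I$. The members of $G_0=G\cap R$ are its
\textbf{compatibility conditions on the knowns}. A polynomial ``in the knowns''
may always involve their inverses.

\subsection{Triangular and decoupled solutions}

\begin{defn}
The set $G$ is \textbf{weakly formally backsolvable} if the unknowns can be
ordered so that each of them is the highest unknown occurring in some member
of $G$.
\end{defn}

\begin{defn}
The set $G$ is \textbf{weakly essentially decoupled} if, for some nonempty set
$U$ of unknowns,
\begin{equation}\label{dec}
G=G_0\ \cup\ \bigcup_{u\in U}G_u\ \cup\ \{v-g_v: v\text{ an unknown not in }U\}
\ \cup\ G^*.
\end{equation}
Here each $G_u$ is a nonempty set of polynomials in which $u$ occurs and no
other unknown does. Each $g_v$ is a polynomial in the knowns and the members of
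$U$, and $v-g_v$ is called a \textbf{singleton}. The set $G^*$ of remaining
equations is unrestricted.
\end{defn}

\subsection{Nondegenerate solutions}

As \cite{K} points out, these shapes can be obtained trivially, by multiplying a
compatibility condition by each unknown. The following requirement rules this
out.

\begin{defn}
The set $G$ is \textbf{compatibility nondegenerate} if no member of
$G\setminus G_0$ lies in the ideal of $P$ generated by $G_0$.
\end{defn}

The property verified in \cite{K} is \textbf{compatibility $3$-nondegeneracy}.
It asks only that no member of $G\setminus G_0$ be reduced to zero by the
partial Gr\"obner basis obtained from $G_0$ in three iterations. A polynomial
that reduces to zero lies in the ideal generated by $G_0$. Hence compatibility
nondegeneracy implies this property, and its analogue for any number of
iterations.

\subsection{A sample answer}\label{sec:answer}

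In (\ref{sample}), put $\lambda=k_4-k_6k_3^{-1}k_1$ and
$\mu=k_5-k_6k_3^{-1}k_2$. Multiply the first two rows of $A$ by the last two
columns of $B$, and eliminate $u_6$ and $u_7$. The result is
\begin{align*}
\mu u_5&=1-\lambda k_8, & u_6&=-k_3^{-1}(k_1k_8+k_2u_5),\\
\lambda u_4&=-\mu k_{10}, & u_7&=-k_3^{-1}(k_1u_4+k_2k_{10}).
\end{align*}
The second row of $BA=I$ gives
\[
(u_1,u_2,u_3)=k_{10}^{-1}\bigl[(0,1,0)-k_9(k_1,k_2,k_3)-u_5(k_4,k_5,k_6)\bigr].
\]
With the remaining relations, this is a system of the form (\ref{dec}), where
$U=\{u_4,u_5\}$.

In some configurations elimination leads to a quadratic equation. This already
happens for the $2\times2$ problem of Barrett, Lundquist, Johnson and Woerdeman
\cite{BLJW}, which they reduced to an equation of Riccati type. Helton and
Stankus \cite{HS} recovered that result, for invertible knowns, with
noncommutative Gr\"obner bases, and Kronewitter \cite{K} carried their method
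over to $3\times3$ problems.

\section{Main results on $3\times3$ matrix inverse completion problems}

We record the symmetries of the problem and then state two theorems, which
correspond to Theorems~1 and~2 of \cite{K}. The proofs are in
Section~\ref{sec:proofs}.

\subsection{Configurations and symmetries}\label{sec:sym}

Three operations carry one configuration to another and preserve everything
defined so far:
\begin{itemize}
\item replacing $(A,B)$ by $(\Pi^{-1}A\Psi,\Psi^{-1}B\Pi)$, for permutation
matrices $\Pi$ and $\Psi$;
\item interchanging $A$ and $B$;
\item transposing both arrays and reversing the order of all products.
\end{itemize}
A \textbf{line} is a row or a column. A line is \textbf{known} if its three
entries are knowns.

\subsection{Strongly undetermined configurations}

\begin{defn}[\cite{K}]
A configuration is \textbf{strongly undetermined} if some row of one matrix and
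some column of the other both consist entirely of unknowns.
\end{defn}

\subsection{The class of problems with seven unknowns}

\begin{thm}\label{main}
Consider a configuration of seven unknowns and eleven invertible knowns that is
not strongly undetermined. Its ideal $\I$ has a finite generating set $G$ that
is weakly essentially decoupled, weakly formally backsolvable and compatibility
nondegenerate.

Moreover, $G$ can be chosen so that each $G_u$ is a single polynomial of degree
at most two in $u$, and so that no member of $G\setminus G_0$ lies in the ideal
generated by all of $\I\cap R$.
\end{thm}

Theorem~1 of \cite{K} asserts, under the same hypothesis, weak essential
decoupling for all configurations other than (\ref{sample}) and its
permutations, weak formal backsolvability in every case, and compatibility
$3$-nondegeneracy of the resulting systems. Theorem~\ref{main} contains each of
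these assertions.

\subsection{A particular problem in detail}

Now let $a,b,\dots,k$ be the invertible knowns and $t,u,\dots,z$ the unknowns in
\begin{equation}\label{part}
A=\begin{pmatrix}a&t&b\\u&c&v\\d&w&e\end{pmatrix},\qquad
B=\begin{pmatrix}x&f&g\\h&y&i\\j&k&z\end{pmatrix}.
\end{equation}
Put
\begin{gather*}
L=a^{-1}b-d^{-1}e,\qquad
\tilde p=(a^{-1}bj-a^{-1}-d^{-1}ej)h^{-1}i-d^{-1},\\
N=da^{-1}-eb^{-1},\qquad
\tilde q=kf^{-1}(gN-a^{-1})-b^{-1},\\
Q(z)=z-zez-zdg-jbz+kci-jag.
\end{gather*}

\begin{thm}[Kronewitter]\label{particular}
Suppose that $\left(\begin{smallmatrix}a&b\\d&e\end{smallmatrix}\right)$ is
invertible. Then $L$ and $N$ are invertible, and (\ref{part}) has a completion
satisfying (\ref{inv}) if and only if
\begin{equation}\label{cc}
\tilde pN=L\tilde q,\qquad Q(\tilde qN^{-1})=0,\qquad Q(L^{-1}\tilde p)=0.
\end{equation}
The completion is given by $z=L^{-1}\tilde p=\tilde qN^{-1}$ and
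\begin{equation}\label{six}
\begin{aligned}
t&=-(ag+bz)i^{-1}, & w&=(1-dg-ez)i^{-1},\\
u&=-k^{-1}(ja+zd), & v&=k^{-1}(1-jb-ze),\\
x&=(1-fu-gd)a^{-1},\qquad & y&=c^{-1}(1-uf-vk).
\end{aligned}
\end{equation}
\end{thm}

We have corrected misprints in the arXiv version of \cite{K}. There one term of
$\tilde p$ lacks its final factor $i$, and the last two conditions in (\ref{cc})
have the factors of $\tilde qN^{-1}$ and $L^{-1}\tilde p$ reversed. The formulas
above are the ones that follow from the equations for $z$ in that paper's proof.

\subsection{The scope of the method}

The only earlier proofs of these theorems that we know of are the computations
in \cite{K}. The first ran for about three days, on about 1,500 configurations.
The second used a seven iteration partial Gr\"obner basis. Our proofs use no
result of \cite{K} and no machine computation.

The tools are classical. One is block Gaussian elimination. The other is the
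standard way of showing that a polynomial is outside an ideal, namely by
evaluating it at a zero of the ideal (see \cite{V} for a survey of such zero
sets). What we add is the counting argument of Section~\ref{sec:count}, which
shows that these tools suffice. For Theorem~\ref{particular}, the formulas and
the intermediate equations (\ref{three}) were found by Kronewitter, and only the
direct verification is ours.

Like Theorem~1 of \cite{K}, Theorem~\ref{main} does not claim that $G$ is a
minimal generating set or that $G^*$ is empty.

\section{Solving the completion problem by elimination}\label{sec:proofs}

We first reduce Theorem~\ref{main} to the statement that a certain subalgebra
contains all eighteen entries. We then give three rules for placing entries in
that subalgebra, and apply them.

\subsection{An algebraic reformulation}

A \textbf{scalar solution} is a pair of mutually inverse $3\times3$ matrices
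over an extension field of $\mathbb F$, with no zero entry. A matrix of nine
commuting indeterminates and its inverse are an example. By the cofactor formula
for the inverse, \emph{every $2\times2$ minor of either matrix in a scalar
solution is nonzero}.

Given a scalar solution and $p\in P$, we may substitute the scalar values for
the knowns and let the unknowns commute. Call $p$ \textbf{persistent} if, for
every scalar solution, the resulting polynomial in the unknowns is not the zero
polynomial. Call an unknown $u$ \textbf{isolated} if $\I$ contains a persistent
polynomial $p_u$ in the knowns and $u$ alone, of degree at most two in $u$.

Define algebras $K\subseteq D\subseteq T$ as follows:
\begin{itemize}
\item $T=P/\I$;
\item $K$ is the image of $R$ in $T$;
\item $D$ is the subalgebra of $T$ generated by $K$ and the isolated unknowns.
\end{itemize}
These notions respect the symmetries of Section~\ref{sec:sym}. Every element of
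$T$ has a value at each scalar solution. The definitions give the following test
for an unknown $u$.
\begin{equation}\label{test}
\parbox{0.82\textwidth}{If $\lambda\in K$ is nonzero at every scalar solution,
and $\lambda u\in K$ or $u\lambda\in K$, then $u$ is isolated.}
\end{equation}

\begin{lem}\label{reduce}
If $D=T$, then the conclusions of Theorem~\ref{main} hold.
\end{lem}

\begin{proof}
Let $U$ be the set of isolated unknowns. If $U$ were empty, then every unknown
would lie in $D=K$, and so be isolated by (\ref{test}). Thus $U$ is nonempty.
Put $G_u=\{p_u\}$ for $u\in U$. Since $D=T$, each unknown $v\notin U$ has a
singleton $v-g_v\in\I$. It is persistent, because $v$ does not occur in $g_v$.

Let $\C$ be the ideal of $P$ generated by $\I\cap R$. Substituting the knowns of
a scalar solution sends $\I\cap R$, and therefore $\C$, to zero. So no $p_u$ and
no singleton lies in $\C$. In particular $p_u\notin R$.

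Substitute $g_v$ for each $v\notin U$ in the eighteen entries of $AB-I$ and
$BA-I$. Let $G^*$ consist of the resulting polynomials that are not in $\C$.
Those that are in $\C$ lie in the ideal generated by a finite subset $G_0$ of
$\I\cap R$, which we take to include the inverse relations. The set $G$ in
(\ref{dec}) now generates $\I$, and none of its members outside $G_0$ lies in
$\C$. Hence $G\cap R=G_0$, and $G$ is decoupled and nondegenerate as required.
Any order of the unknowns in which $U$ comes first shows that $G$ is weakly
formally backsolvable.
\end{proof}

\subsection{A recipe with three rules}

From now on we calculate in $T$. A line or matrix \emph{lies in} a subalgebra if
all its entries do. We write $\xi\equiv\eta$ for $\xi-\eta\in K$. Such a
congruence may be multiplied on either side by an element of $K$.

\begin{lem}\label{rules}
The following rules hold.
\begin{enumerate}
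\item[\textup{I.}] Suppose that a row $r$ of $A$ lies in $K$, and that a column
$x$ of $B$ has just one unknown, $x_p$. Then $x$ lies in $D$. If $r_p$ is a
known, then $x$ lies in $K$.
\item[\textup{II.}] Suppose that two rows of $A$ lie in $K$, and that one of
them has at most one unknown. Then every column of $B$ that contains a known
lies in $D$.
\item[\textup{III.}] Suppose that $A$ and two columns of $B$ lie in $D$, and
that every row of $A$ contains a known. Then $D=T$.
\end{enumerate}
Each rule also holds with $A$ and $B$ interchanged, with rows and columns
interchanged, or both.
\end{lem}

\begin{proof}
I. The product $rx$ is $0$ or $1$, so $r_px_p\in K$. The entry $r_p$ is nonzero
at every scalar solution, so (\ref{test}) applies. If $r_p$ is a known, multiply
by $r_p^{-1}$.

II. Let the rows be $r$ and $s$, where $r$ has at most one unknown, and let the
column be $x$. Number the positions so that $x_3$ and $r_2$ are knowns. The
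products $rx$ and $sx$ give
\[
x_2\equiv-r_2^{-1}r_1x_1,\qquad (s_1-s_2r_2^{-1}r_1)\,x_1\in K.
\]
At a scalar solution, the coefficient in parentheses is, up to sign, a
$2\times2$ minor divided by $r_2$. It is therefore nonzero. So $x_1$ is either a
known or, by (\ref{test}), isolated. Hence $x_1$ and $x_2$ lie in $D$.

III. Write $A=(a_{ij})$ and $B=(b_{ij})$. Let column $j$ be the remaining column
of $B$, and choose a known $a_{jl}$. For each $i$, the $(i,l)$ entry of $BA=I$
gives $b_{ij}a_{jl}\in D$, so $b_{ij}\in D$.

The last sentence of the lemma follows from the symmetries.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{sec:count}

By Lemma~\ref{reduce} it suffices to show that $D=T$. Interchanging the matrices
if necessary, we may assume that $A$ has $m\le3$ unknowns. Then
\[
B\text{ has exactly }m+2\text{ knowns.}
\]
Call a column of $B$ \textbf{rich} if it contains at least two knowns. If $A$
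has a known row, then every rich column lies in $K$, by Rule~I.

When $m=3$, either $A$ has a known line, which we may take to be a row, or every
line of $A$ has exactly one unknown. The five cases below are therefore
exhaustive.

\case{Case 1: $m\le1$.}
Here $A$ has two known rows and two known columns. By Rule~II, every line of $B$
that contains a known lies in $D$. Since $B$ has at least two knowns, two rows
or two columns of $B$ lie in $D$. If $m=0$, Rule~III finishes the proof. If
$m=1$ and $B$ has a rich column, then Rule~I, applied with this column, puts $A$
in $D$, and Rule~III again applies. Otherwise each column of $B$ contains one of
its three knowns. Then $B$ and two rows of $A$ lie in $D$, and Rule~III applies.

\case{Case 2: $m=2$.}
After transposing if necessary, the two unknowns of $A$ are in different rows,
and the third row is known. Having four knowns, $B$ has a rich column $x$, which
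lies in $K$. Rule~I then puts $A$ in $D$.

If the unknowns of $A$ are in different columns, then at least one of them is
multiplied by a known in the product $Ax$, so two rows of $A$ lie in $K$ by
Rule~I. If not, $A$ has two known columns. The four knowns of $B$ meet at least
two columns and at least two rows. So in either event Rule~II puts two parallel
lines of $B$ in $D$, and Rule~III applies.

\case{Case 3: the rows of $A$ have $0$, $0$ and $3$ unknowns.}
The configuration is not strongly undetermined, so every column of $B$ contains
a known. Rule~II puts $B$ in $D$, and Rule~III applies.

\case{Case 4: the rows of $A$ have $0$, $1$ and $2$ unknowns.}
If $B$ has two rich columns, then they lie in $K$, Rule~II puts $A$ in $D$, and
Rule~III applies. Otherwise the columns of $B$ have $3$, $1$ and $1$ knowns. By
Rule~I, the known column puts the row of $A$ with one unknown in $K$. Now two
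rows of $A$ lie in $K$, Rule~II puts $B$ in $D$, and Rule~III applies.

\case{Case 5: every line of $A$ has one unknown.}
After a permutation, the unknowns of $A$ are $a_{11},a_{22},a_{33}$. Suppose
first that $B$ has a known line. Then Rule~I puts $A$ in $K$. The five knowns of
$B$ meet at least two columns, Rule~II puts these columns in $D$, and Rule~III
applies.

Suppose now that $B$ has no known line. Its four unknowns are then distributed
as $1,1,2$ among the columns, and also among the rows. Let $x$ and $y$ be the
two columns with one unknown, and let these unknowns be $x_p$ and $y_q$.
Multiplying row $l$ of $A$ by $x$, and then by $y$, gives
\begin{align}
a_{ll}&\equiv-a_{lp}\,x_p\,x_l^{-1} &&(l\ne p),\label{diag}\\
y_q&\equiv a_{lq}^{-1}a_{lp}\,x_p\,x_l^{-1}y_l &&(l\ne p,q).\label{yq}
\end{align}
Every letter on the right other than $x_p$ is a known.

We claim that $x_p$ is isolated. If $p=q$, then (\ref{yq}) holds for two indices
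$l$ and $n$, and subtraction gives
\[
x_p\,(x_l^{-1}y_l-x_n^{-1}y_n)\in K.
\]
At a scalar solution the coefficient is, up to sign, a $2\times2$ minor of $B$
divided by $x_lx_n$, so (\ref{test}) applies. If $p\ne q$, then row $q$ of $A$
times $y$ gives $a_{qq}y_q\in K$. With $l$ the third index, (\ref{diag}) and
(\ref{yq}) turn this into
\[
\bigl(\kappa_1-a_{qp}\,x_p\,x_q^{-1}\bigr)
\bigl(\kappa_2+a_{lq}^{-1}a_{lp}\,x_p\,x_l^{-1}y_l\bigr)=\kappa_3,
\qquad \kappa_1,\kappa_2,\kappa_3\in K.
\]
When the knowns of a scalar solution are substituted, the coefficient of $x_p^2$
is a product of nonzero scalars. So this equation is persistent, and the claim
is proved.

By (\ref{diag}) and (\ref{yq}), the columns $x,y$ and the two rows $l\ne p$ of
$A$ lie in $D$. Exchanging the roles of $x$ and $y$, so do the rows $l\ne q$. If
$p\ne q$, then $A$ lies in $D$, and Rule~III applies. If $p=q$, then $x_p$ and
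$y_p$ are the two unknowns in row $p$ of $B$, so this row lies in $D$. The other
two rows of $B$ have one unknown each, and they lie in $D$ by the transpose of
the argument just given for $x$ and $y$. Thus $B$ and two rows of $A$ lie in
$D$. Every column of $B$ contains a known, so Rule~III applies. \qed

\subsection{Proof of Theorem~\ref{particular}}

Put $E=AB-I$ and $F=BA-I$. The six formulas (\ref{six}) say precisely that
\[
E_{13}=E_{33}=F_{31}=F_{33}=F_{11}=E_{22}=0.
\]
They are therefore necessary, and we assume them. Substitution gives
\[
kE_{23}=F_{32}\,i=Q(z),\qquad
(a^{-1}E_{11}-d^{-1}E_{31})h^{-1}i=\tilde p-Lz,\qquad
kf^{-1}F_{13}b^{-1}=zN-\tilde q.
\]
Hence (\ref{inv}) implies
\begin{equation}\label{three}
Q(z)=0,\qquad Lz=\tilde p,\qquad zN=\tilde q.
\end{equation}

Conversely, assume (\ref{three}). Then the third column of $E$ and the third row
of $F$ vanish, $F_{13}=0$, and $E_{11}=as$, $E_{31}=ds$ for some $s$. We use the
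identities $BE=FB$ and $EA=AF$. The $(1,3)$ entry of the first gives
$F_{12}\,i=0$. So the first and third rows of $F$ vanish, and hence so do those
of $BE$. By (\ref{six}),
\begin{align*}
0&=(BE)_{31}=(ja+zd)s+kE_{21}=k(E_{21}-us),\\
0&=(BE)_{11}=(xa+gd)s+fE_{21}=s+f(E_{21}-us).
\end{align*}
Thus $s=E_{21}=0$, and only $E_{12}$ and $E_{32}$ can be nonzero in $E$. The
second row of $EA=AF$ now says that $c$ times the second row of $F$ is zero, so
$F=0$. The second column of $EA=0$ then gives $E_{12}c=E_{32}c=0$, so $E=0$.

We have shown that (\ref{inv}) is equivalent to (\ref{six}) and (\ref{three})
together. Finally, put $S=e-da^{-1}b$. Block row and column operations reduce
$\left(\begin{smallmatrix}a&b\\d&e\end{smallmatrix}\right)$ to
$\operatorname{diag}(a,S)$, so the Schur complement $S$ is invertible. Hence so
are $L=-d^{-1}S$ and $N=-Sb^{-1}$. Therefore (\ref{three}) has a solution
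exactly when (\ref{cc}) holds, and that solution is
$z=L^{-1}\tilde p=\tilde qN^{-1}$. \qed

\section{Conclusion}

With seven unknown blocks, one of the two matrices has at most three. The
positions of these few unknowns, together with a count of the knowns in the
other matrix, determine an order in which to eliminate. Each equation in one
unknown that arises is linear or quadratic. At a scalar solution, its leading
coefficient is a product of entries, their inverses and $2\times2$ minors, up to
sign. It therefore cannot follow from conditions on the knowns alone. This
accounts for Kronewitter's classification, and shows that it needs no
exceptional case.

\end{document}
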